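# Iterated Logarithms and the Price of Uplink–Downlink Alternation in Wireless Networked Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the optimal average cost of a wireless networked control system (WNCS) diverges at its stability boundary when uplinks and downlinks share frequencies. The plants are linear, have semisimple dominant eigenvalues and use fixed deadbeat predictive controllers. The scheduler sees only acknowledgments. Let $r>1$ be the largest squared spectral radius, attained by $n$ plants. Suppose that drop probabilities depend only on the frequency, and let $\epsilon=1-rq$, where $q$ is the smallest of them. With one frequency, the optimal cost is, within constant factors,
$$\epsilon^{-2n}\prod_{j}\Big(\tfrac{r-1}{\ln r}\ln^{(j)}\tfrac1\epsilon\Big),$$
where the product runs over all iterated logarithms that are at least one. A second frequency of any fixed positive reliability lowers the cost to order $\epsilon^{-2}$. If each plant must alternate between its uplink and downlink, as in a recent action space reduction for reinforcement learning, the two orders become $\epsilon^{-2n-1}/\ln(1/\epsilon)$ and $\epsilon^{-3}/\ln(1/\epsilon)$. For one plant on one frequency with only the downlink near its limit, the optimal cost has order $\epsilon^{-1}\alpha^{\ln^*(1/\epsilon)}$ for an explicit $\alpha>1$. Explicit policies attain all of these orders.

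## I. Introduction

In a distributed WNCS, a measurement affects its plant only after two wireless transmissions. It travels on an uplink to the controller, and the resulting command travels on a downlink to the actuator. When many loops share a few frequencies, the scheduler must choose both a plant and a direction.

Stabilizability over such networks has been studied extensively, from single lossy loops [2] to many sensors on shared fading channels [3]. Huang et al. [4] considered one plant with a half-duplex controller. They found that its stability condition equals that of a full-duplex controller, and that it is met by repeating each link until success and then switching. They also showed that optimal policies for one-step controllable plants have a switching structure. Threshold structures are known for related energy harvesting and relaying problems as well [5], [6].

Pang et al. [1] treated $N$ plants on $M$ frequencies. They gave a stabilizability condition $\kappa<1$, which is exact when the links on a frequency have equal drop probabilities. To make deep reinforcement learning tractable, they reduced the action space. Each plant is in uplink mode or downlink mode, and it changes mode only after a successful transmission. We call policies of this kind *alternating*.

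An alternating controller cannot replace a sample that has become stale during a downlink outage. We ask how much this restriction costs. A stability condition cannot answer the question, because both policy classes stabilize the system up to the same boundary. We therefore study the optimal cost as $\kappa\uparrow1$. To our knowledge, its order of growth was not known for joint uplink and downlink scheduling, even with one plant.

Our results use the controllers of [1], acknowledgment-based scheduling and semisimple dominant eigenvalues. The contributions are as follows.

- For link-independent drop probabilities, we find the optimal average cost within constant factors, for any numbers of plants and frequencies. With one frequency, the answer contains the product of all iterated logarithms of $1/(1-\kappa)$. It is attained by discarding samples after an exponentially growing timeout.
- In the same setting, we find the optimal cost over alternating policies. Alternation loses a factor $1/(1-\kappa)$, up to explicit logarithmic terms. With two or more identical frequencies, the greedy benchmark of [1] is order-optimal, and it outperforms every alternating policy by an unbounded factor.
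- For one plant on one frequency with unequal links, we show that alternation is order-optimal when only the uplink is near its limit. It is not order-optimal when only the downlink is.

Our alternating policies wait after a quick delivery, an idea due to the age-of-information literature; see Sun et al. [7]. Similar iterated logarithms are familiar from unbounded search [8] and universal integer codes [9], although we use no result from those works.

*Notations:* $\rho(\cdot)$ is the spectral radius. We write $\ln^{(j)}$ for the $j$-fold logarithm and $\ln^*x=\max\{j\ge0:\ln^{(j)}x\ge1\}$. The positive constants $c$ and $C$ may change between lines. They do not depend on $\epsilon$, on time or on the policy. The relation $F\asymp G$ means $cG\le F\le CG$ for all small $\epsilon>0$.

## II. Distributed WNCS with Shared Frequencies

We use the model of [1] and omit the plant index when one plant is considered.

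### A. Plants and Smart Sensors

Each of the $N$ plants obeys
$$\mathbf x_{k+1}=\mathbf A\mathbf x_k+\mathbf B\mathbf u_k+\mathbf w_k,\qquad \mathbf y_k=\mathbf C\mathbf x_k+\mathbf v_k .$$
The noises are independent, white, zero-mean and Gaussian, with covariances $\mathbf Q^w$ and $\mathbf Q^v\succ0$. The pair $(\mathbf A,\mathbf C)$ is observable and $(\mathbf A,\mathbf Q^w)$ is controllable. The sensor runs a steady-state Kalman filter with gain $\hat{\mathbf K}$,
$$\mathbf x^s_k=\mathbf A\mathbf x^s_{k-1}+\mathbf B\mathbf u_{k-1}+\boldsymbol\nu_k .$$
Initially $\mathbf x^s_{-1}=\mathbf 0$, $\mathbf u_{-1}=\mathbf 0$, and $\mathbf x_0$ is zero-mean Gaussian with the steady-state prediction covariance.

We use the following standard facts [10].

- The innovations $\boldsymbol\nu_k$ are i.i.d. and zero-mean, with covariance $\mathbf W=\hat{\mathbf K}\boldsymbol\Sigma\hat{\mathbf K}^\top$ for some $\boldsymbol\Sigma\succ0$.
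- The error $\mathbf x_k-\mathbf x_k^s$ has constant covariance and is independent of $\boldsymbol\nu_0,\dots,\boldsymbol\nu_k$. Neither the error nor the innovations depend on the inputs.
- $\rho(\mathbf A(\mathbf I-\hat{\mathbf K}\mathbf C))<1$.

Let $r=\max_i\rho^2(\mathbf A_i)$. The plants attaining this maximum are called *critical* and are numbered $1,\dots,n$.

**Assumption 1.** We have $r>1$, and the eigenvalues of modulus $\sqrt r$ of the critical plants are semisimple.

Put $r_i=r$ for $i\le n$ and $r_i=r_0$ for $i>n$, where $r_0\in(1,r)$ exceeds the squared spectral radii of the noncritical plants. Then $\|\mathbf A_i^j\|^2\le Cr_i^j$ for all $i$ and $j$.

### B. Remote Estimation and Control

The controller starts from $\hat{\mathbf x}_0=\mathbf 0$. If the uplink succeeds in slot $k$, it sets $\hat{\mathbf x}_{k+1}=\mathbf A\mathbf x^s_k+\mathbf B\mathbf u_k$. Otherwise it sets $\hat{\mathbf x}_{k+1}=\mathbf A\hat{\mathbf x}_k+\mathbf B\mathbf u_k$.

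A fixed gain $\tilde{\mathbf K}$ makes $\boldsymbol\Phi=\mathbf A+\mathbf B\tilde{\mathbf K}$ satisfy $\boldsymbol\Phi^v=\mathbf 0$. Each downlink packet carries $v$ predicted commands, which the actuator buffers. If the latest downlink success occurred in slot $d\le k$, then
$$\mathbf u_k=\tilde{\mathbf K}\boldsymbol\Phi^{k-d}\hat{\mathbf x}_d .$$
The input is zero before the first downlink success.

### C. Communication Scheduler

In each slot, each of the $M$ frequencies carries at most one of the $2N$ links, and each link uses at most one frequency. Frequencies may be left idle. Packet drops are independent of each other and of the plant noises.

A policy chooses the allocation in slot $k$ from the history $\mathcal F_k$. This history consists of the earlier acknowledgments and a private random seed. It does not contain measured values. An *alternating* policy starts every plant in uplink mode, schedules only the link matching the mode, and flips the mode when that link succeeds.

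For weights $\mathbf S_i^x,\mathbf S_i^u\succ0$, the cost of a policy $\pi$ is
$$J^\pi=\limsup_{K\to\infty}\frac1K\sum_{k<K}\sum_{i=1}^N\mathbb E\big[\mathbf x_{i,k}^\top\mathbf S^x_i\mathbf x_{i,k}+\mathbf u_{i,k}^\top\mathbf S^u_i\mathbf u_{i,k}\big].$$
The algorithms in [1] are trained on a discounted cost and evaluated on this average cost. Let $J^\star$ be the infimum of $J^\pi$ over all policies, and let $J^{\rm alt}$ be the infimum over alternating policies.

## III. Optimal Cost near the Stability Boundary

Suppose first that every link on frequency $m$ has drop probability $q_m$, where $q=q_1\le\dots\le q_M$. The stability index of [1, Theorem 1] is then $\kappa=rq$. Define
$$\epsilon=1-\kappa,\qquad \Lambda(x)=\prod_{j=1}^{\ln^*x}\Big(\frac{r-1}{\ln r}\,\ln^{(j)}x\Big).$$

**Theorem 1 (Link-independent drops).** Fix the plants, controllers and weights, with Assumption 1 in force, and let $\epsilon\downarrow0$.

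(a) If $M=1$, then
$$J^\star\asymp\epsilon^{-2n}\Lambda(1/\epsilon),\qquad J^{\rm alt}\asymp\frac{\epsilon^{-2n-1}}{\ln(1/\epsilon)} .$$

(b) If $M\ge2$ and $q_2\le\bar q$ for a fixed $\bar q<1$, then
$$J^\star\asymp\epsilon^{-2},\qquad J^{\rm alt}\asymp\frac{\epsilon^{-3}}{\ln(1/\epsilon)} .$$

The price of alternation $J^{\rm alt}/J^\star$ thus has order $1/(\epsilon\ln(1/\epsilon))$ in case (b). In case (a) it is smaller by the factor $\Lambda(1/\epsilon)$, and it still diverges. For a single plant, $\Lambda(1/\epsilon)$ is also the order of the loss from half-duplex rather than full-duplex operation.

**Theorem 2 (Unequal links).** Let $N=M=1$, with Assumption 1 in force. Let the uplink and downlink drop probabilities be $q_s$ and $q_c$.

(a) If $q_s\in(0,1/r)$ is fixed and $\epsilon=1-rq_c\downarrow0$, then
$$J^\star\asymp\epsilon^{-1}\alpha^{\ln^*(1/\epsilon)},\qquad J^{\rm alt}\asymp\frac{\epsilon^{-2}}{\ln(1/\epsilon)},\qquad\text{where }\ \alpha=\frac{r(1-q_s)}{1-rq_s}.$$

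(b) If $q_c\in(0,1/r)$ is fixed and $\epsilon=1-rq_s\downarrow0$, then $J^\star\asymp J^{\rm alt}\asymp\epsilon^{-1}$.

Sections IV and V prove Theorem 1, and Section VI proves Theorem 2.

**Example 1.** Take a scalar plant with $A^2=2$ on one frequency. If $q_s=1/4$ and $q_c\uparrow1/2$, the optimal cost has order $\epsilon^{-1}3^{\ln^*(1/\epsilon)}$, while every alternating policy pays at least $c\,\epsilon^{-2}/\ln(1/\epsilon)$. If the two links are exchanged, both optimal costs have order $\epsilon^{-1}$.

**Remark 1.** The lower bounds on $J^{\rm alt}$ apply to any scheduler on the reduced action space, however it is trained. They are asymptotic, so they do not conflict with the training benefits reported in [1] at particular parameter values.

## IV. Cost Analysis and Lower Bounds

Write $p=1-q$ and assume $\epsilon\le1/2$. In the setting of Theorem 2, $q$ denotes the drop probability that approaches $1/r$. In all cases, $r-1<rp<r$.

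### A. Cost in Terms of Delivery Times

Innovation $t$ is *delivered* to plant $i$ when that plant has had an uplink success in a slot $t'\ge t$, followed by a downlink success in a later slot. Let $T_{i,t}$ count the slots from $t$ through the delivery slot, and put $T_t=\max_{i\le n}T_{i,t}$. Define
$$B=\lceil1/\epsilon\rceil,\qquad H=(2n+2)B,\qquad Y_t=r^{\min(T_t,H)}.$$

**Lemma 1.** Every policy satisfies
$$c\limsup_{K\to\infty}\frac1K\sum_{t<K}\mathbb EY_t\ \le\ J^\pi\ \le\ C\limsup_{K\to\infty}\frac1K\sum_{t<K}\sum_{i=1}^N\mathbb E\,r_i^{T_{i,t}} .$$

*Proof.* Condition on the seed and on all link outcomes. Each closed loop is then linear in its innovations, so their contributions to the cost add. The filtering error adds a constant per slot.

Consider the response to $\boldsymbol\nu_t$ alone. Let $t'$ be the first uplink success from slot $t$ on, and let $d=t+T_{i,t}-1$. The controller's estimate is zero through time $t'$ and equals $\mathbf x_k^s$ afterwards. Hence $\mathbf u_k=\mathbf 0$ for $k<d$, and
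$$\mathbf x^s_k=\mathbf A^{k-t}\boldsymbol\nu_t\qquad(t\le k\le d).$$
For $k\ge d$, induction gives $\mathbf x^s_k=\boldsymbol\Phi^{k-d}\mathbf x^s_d$ and $\mathbf u_k=\tilde{\mathbf K}\mathbf x_k^s$, whichever later packets arrive. Since $\boldsymbol\Phi^v=\mathbf 0$, the total contribution of $\boldsymbol\nu_t$ is at most $Cr_i^{T_{i,t}}$. This proves the upper bound.

For a critical plant, take a unit vector $\boldsymbol\xi$ with $\boldsymbol\xi^*\mathbf A=\lambda\boldsymbol\xi^*$ and $|\lambda|^2=r$. If $\boldsymbol\xi^*\hat{\mathbf K}=\mathbf 0$, then $\lambda$ would be an eigenvalue of the stable matrix $\mathbf A(\mathbf I-\hat{\mathbf K}\mathbf C)$. Therefore $\boldsymbol\xi^*\mathbf W\boldsymbol\xi>0$, and $\mathbb E\|\mathbf A^j\boldsymbol\nu_t\|^2\ge cr^j$. Taking $j=\min(T_{i,t},H)-1$ shows that the expected cost of the first $K+H$ slots is at least $c\sum_{t<K}\mathbb EY_t$. ∎

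Let $G$ be geometric, with $\mathbb P(G=\ell)=pq^{\ell-1}$ for $\ell\ge1$. Then
$$r^\ell\,\mathbb P(G=\ell)=rp\kappa^{\ell-1},\qquad \mathbb Er^G\le r/\epsilon,\qquad a:=\mathbb E[r^G;\,G\le B]\asymp1/\epsilon .\tag{1}$$

**Lemma 2.** Let $k\ge t$ be a stopping time. Suppose that each slot from $k$ on is *marked* with conditional probability at most $p$. Suppose also that at least $m\ge1$ marked slots are still needed to deliver $t$ to all critical plants. If $k-t+mB\le H$, then
$$\mathbb E[Y_t\mid\mathcal F_k]\ge r^{k-t}a^m .$$

*Proof.* The time needed for $m$ marks stochastically dominates a sum $S$ of $m$ independent copies of $G$. Moreover, $\mathbb Er^{\min(S,mB)}\ge a^m$. ∎

We mark slots as follows. In each case, a new innovation needs at least $\sigma$ marks.

- In Theorem 1(a), mark every success. Then $\sigma=2n$.
- In Theorem 1(b), fix a critical plant and mark the successes of the one link on which it must succeed next. Then $\sigma=2$.
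- In Theorem 2, mark the successes of the link with drop probability $q$. Then $\sigma=1$.

Lemmas 1 and 2 give $J^\star\ge c\epsilon^{-\sigma}$. This is the lower bound on $J^\star$ in Theorems 1(b) and 2(b).

### B. Alternating Policies

Put $L=\lceil\log_r(1/\epsilon)\rceil$.

**Proposition 1.** In Theorems 1 and 2(a), $J^{\rm alt}\ge c\,\epsilon^{-\sigma-1}/L$.

*Proof.* Fix $t$. Suppose that no critical plant has an uplink success in slots $t,\dots,t+L-1$. Then $t$ still needs $\sigma$ marks, and Lemma 2 gives $\mathbb E[Y_t\mid\mathcal F_{t+L}]\ge r^La^\sigma$.

Otherwise, let $k$ be the first such slot. To deliver $k+1$, the plant concerned needs a downlink success, an uplink success and another downlink success. Thus $k+1$ needs $\sigma+1$ marks, and $\mathbb E[Y_{k+1}\mid\mathcal F_{k+1}]\ge a^{\sigma+1}$.

Together, the two cases give $\sum_{j=0}^L\mathbb EY_{t+j}\ge c\epsilon^{-\sigma-1}$. Average over $t$ and apply Lemma 1. ∎

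### C. Iterating an Approximate Logarithm

**Lemma 3.** Suppose that $\phi(x)=\log_rx+O(\ln\ln x)$ as $x\to\infty$, and fix any sufficiently large $z_*$. For $x\ge z_*$, put
$$x_0=x,\quad x_{j+1}=\phi(x_j),\quad z_j=\ln^{(j)}x,\quad I=\max\{j:z_j\ge z_*\}.$$
Then $z_j/b\le x_j\le bz_j$ for $j\le I$, where $b=2\max\{\ln r,1/\ln r\}$. Uniformly in $x$,
$$I=\ln^*x+O(1),\qquad x_I=O(1),\qquad \sum_{j=0}^I\frac1{\ln x_j}=O(1),\qquad \prod_{j=1}^I(r-1)x_j\asymp\Lambda(x).$$
Also, $\sum_{j=1}^Ix_j=O(\ln x)$.

*Proof.* Suppose that $j<I$ and $x_j/z_j\in[1/b,b]$. Then $\ln x_j=z_{j+1}+O(1)$, so
$$x_{j+1}\ln r=z_{j+1}\big(1+O(\ln z_{j+1}/z_{j+1})\big).\tag{2}$$
For large $z_*$, the last factor lies in $[1/2,2]$. This closes the induction.

Since $z_j\ge2z_{j+1}$, the sums $\sum_{j\le I}1/z_{j+1}$ and $\sum_{1\le j\le I}\ln z_j/z_j$ are bounded, and $\sum_{1\le j\le I}z_j\le2z_1$. Hence the error factors in (2) have a product bounded above and away from zero. Finally, $z_I<e^{z_*}$. So $\Lambda(x)$ has only boundedly many factors with $j>I$, and each lies between positive constants. ∎

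### D. Arbitrary Policies on One Frequency

A scheduler can always favor an old innovation at the expense of newer ones. We account for this by charging each innovation a share of the cost of its successors:
$$Z_t=\sum_{g\ge0}(1+g)^{-2}\,Y_{t+g}.$$
Because $1+g+g'\le(1+g)(1+g')$,
$$Z_t\ge(1+g)^{-2}Z_{t+g}.\tag{3}$$
Since $Y_t\le r^H$, we also have $\sum_{t<K}Z_t\le2\sum_{t<K}Y_t+o(K)$ for fixed $\epsilon$. By Lemma 1, it therefore suffices to bound $\mathbb EZ_t$ from below, uniformly in $t$.

Call $t$ *open* at time $k\ge t$ if it has been delivered to no critical plant before slot $k$. For a given policy, let $\mathcal P(X,V)$ be the statement
$$\mathbb E[Z_t\mid\mathcal F_{t+g}]\ge r^gV\ \text{ whenever $t$ is open at $t+g$, for all $t$ and all integers }0\le g\le X .$$
Put $\phi_-(X)=\log_rX-4\log_r\ln X$. For large $X$,
$$r^g(1+g)^2\le CX/\ln^2X\qquad(0\le g\le\phi_-(X)).\tag{4}$$

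**Proposition 2.** In Theorem 1(a), $J^\star\ge c\,\epsilon^{-2n}\Lambda(1/\epsilon)$.

*Proof.* Send a dummy packet in each idle slot and include its outcome in the history. The gaps between successes are then independent copies of $G$, whatever the policy does. Take the sequence of Lemma 3 with $\phi=\phi_-$ and $x_0=1/\epsilon$.

*Step 1: $\mathcal P(x_1,a^{2n})$ holds.* Let $t$ be open at $k=t+g$, where $g\le x_1$. Let $S$ be the sum of the next $2n-1$ gaps, and restrict to the event that each is at most $B$.

If $t$ has not been delivered to all critical plants before time $k+S$, Lemma 2 gives
$$\mathbb E[Z_t\mid\mathcal F_{k+S}]\ge r^{g+S}a .$$

Otherwise, every critical plant had a downlink success among these $2n-1$ successes. Some critical plant therefore had that success and no other. Innovation $k$ then needs two more successes. By Lemma 2 and (4), for small $\epsilon$,
$$\mathbb E[Z_t\mid\mathcal F_{k+S}]\ge(1+g)^{-2}r^Sa^2\ge r^{g+S}a .$$
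Averaging over the $2n-1$ gaps gives $\mathbb E[Z_t\mid\mathcal F_k]\ge r^ga^{2n}$.

*Step 2: If $X$ is large and $\kappa^X\ge1/2$, then $\mathcal P(X,V)$ implies*
$$\mathcal P\Big(\phi_-(X),\ (r-1)X\kappa^X\big(1-\tfrac2{\ln X}\big)V\Big).\tag{5}$$
Put $m=\lfloor X/\ln X\rfloor$, so that $\phi_-(X)\le m$. Let $t$ be open at $k=t+g$, where $g\le\phi_-(X)$. Suppose that the next gap is $\ell\le X-m$. We claim that
$$\mathbb E[Z_t\mid\mathcal F_{k+\ell}]\ge r^{g+\ell}V.\tag{6}$$

If $t$ is still open, (6) follows from $\mathcal P(X,V)$. If not, the success was on a downlink. Innovation $k$ is then open even after the following success. Sum over the length $\ell'\le m$ of the following gap, and use (3), $\mathcal P(X,V)$ and (1):
$$\mathbb E[Z_t\mid\mathcal F_{k+\ell}]\ge(1+g)^{-2}\sum_{\ell'=1}^m\mathbb P(G=\ell')\,r^{\ell+\ell'}V\ge\frac{(r-1)m}{2(1+g)^2}\,r^\ell V .$$
By (4), this is at least $r^{g+\ell}V$ for large $X$. The claim follows.

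There are at least $X(1-2/\ln X)$ admissible values of $\ell$, and each satisfies $r^\ell\mathbb P(G=\ell)\ge(r-1)\kappa^X$. Averaging (6) proves (5).

*Step 3.* Apply (5) with $X=x_1,\dots,x_I$, and then take $g=0$. All these values of $X$ are large when $z_*$ is. Lemma 3 gives $\prod_{j=1}^I\kappa^{x_j}\to1$ and $\prod_{j=1}^I(1-2/\ln x_j)\ge c$. Hence $\mathbb EZ_t\ge c\,a^{2n}\Lambda(1/\epsilon)$ for every $t$. ∎

## V. Order-Optimal Scheduling Policies

The policies below are deterministic. They use counters that are updated from the acknowledgments.

### A. Noncritical Plants on One Frequency

For $M=1$, we divide time into rounds. A round consists of *active* slots for the critical plants, followed by a *window* for the others. In the windows, the noncritical plants are served cyclically, each by repeating its uplink until success and then its downlink until success. Each window resumes where the previous one stopped. If $n=N$, windows are idle.

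**Lemma 4.** Suppose that the number $R$ of active slots in a round satisfies $\mathbb E[r_0^R\mid\text{past}]\le C_1$. There is a constant $h$, independent of $\epsilon$, with the following property. If each window has a length in $[h,h']$ that is determined at its start, then the noncritical plants contribute at most $Cr_0^{2h'}$ to the upper bound in Lemma 1.

*Proof.* Call a window *good* if it contains at least $2N$ successes. A good window delivers every earlier innovation to every noncritical plant. Since $q\le1/r$, a window of length $l\ge2N$ fails to be good with probability at most $2Nl^{2N}r^{2N-l}$. Choose $h$ so that $r_0^l$ times this bound is at most $1/(2C_1)$ for all $l\ge h$.

Let $T$ be the time from the start of a round to the end of the first good window in a later round. Then
$$\mathbb Er_0^T\le(C_1r_0^{h'})^2\sum_{m\ge0}2^{-m}.$$
The sum of $r_0^{T_{i,t}}$ over the slots $t$ of the round is at most $Cr_0^T$. At most $K$ rounds begin before time $K$. ∎

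### B. Exponential Timeouts

For integers $y\ge1$, define the increasing function
$$f(y)=y+\Big\lfloor\max_{1\le j\le y}r^jj^{-2n-3}\Big\rfloor .$$
It is bounded above and below by constant multiples of $r^yy^{-2n-3}$. A *service* of critical plant $i$ runs as follows.

1. Repeat the uplink until it succeeds. Let $y$ be the number of active slots since the previous service of plant $i$ ended, including the present slot. In the first service, count from time zero.
2. Repeat the downlink for at most $f(y)$ slots. If it succeeds, the service ends. Otherwise, return to step 1.

Each round serves plants $1,\dots,n$ in order and ends with a window of length $h$. This policy does not depend on $q$.

**Proposition 3.** In Theorem 1(a), this policy satisfies $J^\pi\le C\epsilon^{-2n}\Lambda(1/\epsilon)$.

*Proof. Step 1: Counting outcomes.* A *block* is any $n$ consecutive services. Number its active slots $1,\dots,R$. The length $R$ is almost surely finite, since each visit to step 2 of a service ends that service with probability at least $p$.

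A block contains $2n$ useful successes, the last at position $R$. It may also contain uplink successes that timed out, say at positions $y_1<\dots<y_m$. The counter of the plant in service is at least the current position in the block. Therefore
$$f(y_1)<y_2,\quad\dots,\quad f(y_{m-1})<y_m,\quad f(y_m)<R .$$

Put $\theta=p/q$, so that $\theta=(r-1)(1+O(\epsilon))$ and $\theta\le2r$. Let $\Psi(x)$ be the sum of $\theta^m$ over all such chains with $f(y_m)<x$, including the empty chain. A given pattern of $2n+m$ successes in $x$ slots has probability $q^x\theta^{2n+m}$. Hence, for any history before the block,
$$\mathbb P(R=x\mid\text{past})\le\theta^{2n}x^{2n-1}\Psi(x)\,q^x.\tag{7}$$

*Step 2: Bounding $\Psi$.* Let $\psi(x)$ be the number of integers $y\ge1$ with $f(y)<x$. Then $\psi(x)=\log_rx+O(\ln\ln x)$. The function $\Psi$ is nondecreasing, and splitting off the last element of a chain gives
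$$\Psi(x)=1+\theta\sum_{y\le\psi(x)}\Psi(y)\le1+\theta\,\psi(x)\,\Psi(\psi(x)).\tag{8}$$
Induction yields $\Psi(x)\le Cx$ for $x\ge1$. Thus (7) implies
$$\mathbb P(R=x\mid\text{past})\le Cx^{2n}r^{-x}.\tag{9}$$
In particular, $\mathbb E[r_0^R\mid\text{past}]\le C_1$ with $C_1$ independent of $h$, and $\mathbb E[Rf(R)]\le C$.

For a sharper bound, put $\tilde\Psi(x)=\Psi(x\ln^2x)$. Apply Lemma 3 with $\phi(x)=\psi(x\ln^2x)$ and $x_0=1/\epsilon$. By (8), $\tilde\Psi(x_j)\le(1+\theta x_{j+1})\tilde\Psi(x_{j+1})$ for $j<I$. Since $I\epsilon\to0$,
$$\tilde\Psi(1/\epsilon)\le C\prod_{j=1}^I(1+\theta x_j)\le C\Lambda(1/\epsilon).$$
Use this bound in (7) for $x\le\epsilon^{-1}\ln^2(1/\epsilon)$. Larger values of $x$ contribute $o(1)$ to $\mathbb Er^R$, because $\Psi(x)\le Cx$ and $\kappa^x\le e^{-\epsilon x}$. We obtain
$$\mathbb E[r^R\mid\text{past}]\le C\Lambda(1/\epsilon)\sum_{x\ge1}x^{2n-1}\kappa^x+o(1)\le C\epsilon^{-2n}\Lambda(1/\epsilon).\tag{10}$$

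*Step 3: The final downlink run.* Let $D$ be the number of slots in a service after its last uplink success. By (1), an uplink success with counter $y$ contributes at most $rf(y)$ to $\mathbb Er^D$.

Let $R$ be the length of the block ending with this service, or of the first block if this is the plant's first service. Both $y$ and the number of uplink successes in the service are at most $R$. Hence
$$\mathbb Er^D\le r\,\mathbb E[Rf(R)]\le C.\tag{11}$$

*Step 4: The cost.* Fix $i\le n$, and let $e_j$ be the last uplink success in the $j$-th service of plant $i$. Every $t\in(e_j,e_{j+1}]$ is delivered by the end of service $j+1$. Summing a geometric series gives
$$\sum_{e_j<t\le e_{j+1}}r^{T_{i,t}}\le Cr^{D_j+R_{j+1}+h},\tag{12}$$
where $R_{j+1}$ is the length of the block that follows service $j$. The value $D_j$ is known when that block starts. By (10) and (11), the expectation of (12) is at most $C\epsilon^{-2n}\Lambda(1/\epsilon)$.

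The same bound holds for the initial group $t\le e_1$. The first $K+1$ groups cover all $t<K$. Lemmas 1 and 4 finish the proof. ∎

### C. Greedy Scheduling on Several Frequencies

Order the links by the time since their last success, breaking ties arbitrarily. Give frequency 1 to the oldest link, frequency 2 to the next, and so on. For identical frequencies, this is the greedy benchmark of [1].

**Proposition 4.** In Theorem 1(b), this policy satisfies $J^\pi\le C\epsilon^{-2}$.

*Proof.* Fix a link and count the other links that are at least as old. This count cannot increase before the fixed link succeeds. While the count is positive, each slot either lowers it or gives the fixed link a success, with probability at least $1-q_1q_2$.

Since $rq_1q_2\le\bar q$, the waiting time $T$ for each such event satisfies $\mathbb E[r^T\mid\text{past}]\le r/(1-\bar q)$. When the count is zero, the link keeps frequency 1 until it succeeds. Therefore the time $\tau$ to its next success satisfies, for every history,
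$$\mathbb E[r^\tau\mid\text{past}]\le\Big(\frac r{1-\bar q}\Big)^{2N}\frac r\epsilon\le\frac C\epsilon.\tag{13}$$
Apply (13) to a plant's uplink and then to its downlink. This gives $\mathbb Er^{T_{i,t}}\le C\epsilon^{-2}$, and Lemma 1 applies. ∎

### D. Alternation with Pauses

**Proposition 5.** In Theorem 1, $J^{\rm alt}\le C\epsilon^{-\sigma-1}/L$.

*Proof. One frequency.* In each round, serve plants $1,\dots,n$ in order, repeating each uplink and each downlink until success. The window has length $L$ if the active part contained no failure, and length $h$ otherwise. The round lengths are i.i.d. with mean at least $p^{2n}L\ge cL$.

Fix $i\le n$. The part of a round after the uplink success of plant $i$ consists of $2(n-i)+1$ geometric runs and a window. Its length $T'$ satisfies
$$\mathbb Er^{T'}\le r^h(r/\epsilon)^{2(n-i)+1}+r^{2n+L}\le C\epsilon^{-2(n-i)-1}.$$
The next round reaches the downlink success of plant $i$ after $2i$ further geometric runs. As in (12), the innovations between the two uplink successes contribute at most $C\epsilon^{-2n-1}$ in expectation.

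This bound involves only these two rounds, which are independent of the time at which they start. By the elementary renewal theorem, the expected number of rounds per slot is asymptotically at most $C/L$. The critical plants therefore cost at most $C\epsilon^{-2n-1}/L$. By Lemma 4, the others cost at most $Cr_0^{2L}\le C\epsilon^{-2}$.

*Several frequencies.* Keep all $N$ plants in a queue. The first plant uses frequency 1 and the second, if there is one, uses frequency 2. Each uses the link allowed by its mode. A plant moves to the back after its downlink succeeds.

A *perfect run* is a sequence of $2N$ slots that starts with all plants in uplink mode, and in which frequency 1 always succeeds and frequency 2 never does. It gives every plant an uplink success followed by a downlink success. After each perfect run, pause all transmissions for $L$ slots.

The plants ahead of a given plant have at most $2(N-1)$ successes before all of them move behind it. The argument for (13) therefore applies to the number of unpaused slots until its next success.

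From any unpaused time, with probability at least $(pq)^{4N}\ge c$, frequency 1 always succeeds and frequency 2 never does in the next $4N$ unpaused slots. On this event, all plants are in uplink mode after at most $2N$ of those slots, so a pause begins within $4N$ slots. The time between pauses thus has bounded conditional mean. At most $K/L+1$ pauses begin before time $K$. Hence the expected number of unpaused slots before $K$ is at most $C(K/L+2)$.

Let $t$ be an unpaused slot. Three successes of plant $i$ deliver it, so the paths without an intervening pause contribute at most $C\epsilon^{-3}$ to $\mathbb E[r^{T_{i,t}}\mid\mathcal F_t]$. A pause can intervene only if it begins fewer than $2N$ slots after $t$, since otherwise its perfect run has delivered $t$. After such a pause, two successes suffice and no second pause can intervene. Therefore
$$\mathbb E[r^{T_{i,t}}\mid\mathcal F_t]\le C\epsilon^{-3}+Cr^{2N+L}\epsilon^{-2}\le C\epsilon^{-3}.$$

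If $t$ lies in a pause with $j$ slots remaining, the corresponding bound is $Cr^j\epsilon^{-2}$. These bounds sum to at most $C\epsilon^{-3}$ per pause. Lemma 1 now gives $J^\pi\le C\epsilon^{-3}/L$. ∎

Propositions 1–5 and the bound $J^\star\ge c\epsilon^{-\sigma}$ prove Theorem 1.

## VI. One Plant with Unequal Links

We now prove Theorem 2.

### A. Alternating Policies

In part (b), repeat each link until success. An innovation is delivered after at most two downlink runs and one uplink run. Thus $\mathbb Er^{T_t}\le C/\epsilon$, which matches the lower bound from Section IV-A.

In part (a), Proposition 1 gives the lower bound on $J^{\rm alt}$. For the upper bound, use the one-frequency policy of Proposition 5. The length $T$ of an uplink run now satisfies $\mathbb Er^T=\alpha$, in place of the bound $r/\epsilon$. The same calculation gives $J^{\rm alt}\le C\epsilon^{-2}/L$.

It remains to determine $J^\star$ in part (a).

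### B. Lower Bound

Use $Z_t$ and $\mathcal P$ from Section IV-D. Lemma 2 gives $\mathcal P(1/\epsilon,a)$. We show that, for large $X\le1/\epsilon$,
$$\mathcal P(X,V)\ \Longrightarrow\ \mathcal P\Big(\phi_-(X),\ \alpha\kappa^X\big(1-\tfrac1{\ln X}\big)V\Big).\tag{14}$$

Let $t$ be open at $k=t+g$, where $g\le\phi_-(X)$, and put $m=\lfloor X/2\rfloor$. Given $\mathcal F_k$, the actions in the next $m$ slots form a fixed sequence until a success occurs. Let $\omega_j$ be $r^j$ times the probability of no success in the first $j$ of these slots. An uplink slot multiplies $\omega_j$ by $\mu=rq_s<1$, a downlink slot by $\kappa$, and an idle slot by $r$.

If the first success is on the uplink, or if there is none, then $t$ stays open. If it is on the downlink, then $k$ is open and we use (3). Thus $\mathcal P(X,V)$ gives
$$\frac{\mathbb E[Z_t\mid\mathcal F_k]}{r^gV}\ge r(1-q_s)\sum_{j\text{ uplink}}\omega_{j-1}+\frac{r-1}{r^g(1+g)^2}\sum_{j\text{ downlink}}\omega_{j-1}+\omega_m.\tag{15}$$

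Put $u=\lceil\ln\ln X/\ln(1/\mu)\rceil$, so that $\mu/\ln X\le\mu^u\le1/\ln X$. If the sequence has at least $u$ uplink slots, the first term of (15) is at least
$$r(1-q_s)\,\kappa^X\sum_{j<u}\mu^j=\alpha\kappa^X(1-\mu^u),$$
as required.

Otherwise, every $\omega_j$ is at least $\kappa^X\mu^u\ge c/\ln X$. The sequence then has at least $X/5$ downlink slots or at least $X/5$ idle slots. In the first case, (4) shows that the second term of (15) is at least $c\ln X$. In the second case, $\omega_m\ge cr^{X/5}/\ln X$. Both quantities exceed $\alpha$ for large $X$. This proves (14).

Apply (14) with $X=x_0,\dots,x_I$, using Lemma 3 with $\phi=\phi_-$ and $x_0=1/\epsilon$. Since $\sum_jx_j=O(1/\epsilon)$, we have $\prod_j\kappa^{x_j}\ge c$. Hence $\mathbb EZ_t\ge c\,a\,\alpha^{\ln^*(1/\epsilon)}$, which gives the lower bound.

### C. Upper Bound

Use the timeout policy of Section V-B with $n=1$ and no windows. Every failure has probability at most $1/r$. So (7) holds with $q$ replaced by $1/r$ and $\theta$ replaced by $r$. Consequently, (9), (11) and (12) remain valid. It suffices to bound $\mathbb Er^R$ for one service.

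Define $s_1=1$ and $s_{j+1}=f(s_j)$. The $j$-th uplink success of a service occurs at a position of at least $s_j$, so its timeout is at least $s_{j+1}$. Each uplink run contributes a factor $\alpha$ to $\mathbb Er^R$. An expired timeout of length $l$ contributes $\kappa^l$, and the final downlink run contributes at most $r/\epsilon$. Therefore
$$\mathbb Er^R\le\frac r\epsilon\Big(\alpha+\sum_{j\ge2}\alpha^j\kappa^{s_j}\Big).\tag{16}$$

Let $j_0$ be the number of indices with $s_j<1/\epsilon$. The inequality $s_{j+1}<x$ implies $s_j<\psi(x)+1$. Lemma 3 with $\phi=\psi+1$, together with $s_j\ge j$, then gives $j_0\le\ln^*(1/\epsilon)+O(1)$.

For large $y$ we have $f(y)\ge2y$, so $\kappa^{s_{j_0+1+l}}\le e^{-2^l}$ for all $l\ge0$. The bracket in (16) is thus at most $C\alpha^{j_0}$. By (11), (12) and Lemma 1,
$$J^\star\le C\epsilon^{-1}\alpha^{\ln^*(1/\epsilon)}.$$
This completes the proof of Theorem 2. ∎

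## VII. Conclusions

For acknowledgment-based scheduling with fixed deadbeat controllers and semisimple dominant eigenvalues, we have found the order of the optimal average cost at the stability boundary. The results cover any number of plants with link-independent drops, and one plant with unequal links. With link-independent drops, forcing the two directions to alternate preserves stabilizability but costs almost a full power of the stability margin. On one frequency, exponential timeouts remove that loss, and the remaining iterated-logarithm factor cannot be avoided.

We have not determined the leading constants. Dominant Jordan blocks, and several plants with link-dependent drop probabilities, also remain to be treated.
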